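# Reinforcement Learning Without Knowing the Loss Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove knowledge of the loss range from any algorithm for adversarial episodic MDPs with unknown transitions and bandit feedback. With $S$ states, $A$ actions, $H$ layers, $T$ episodes and an unknown per-episode range $\Lambda$, the regret grows by a constant factor plus $\widetilde O(\Lambda\sqrt{HSAT})$. This gives scale-free regret $\widetilde O(\Lambda S\sqrt{AT})$ up to a lower-order term, closing the $\sqrt S$ gap left open by Chen and Zhang (COLT 2024). Against an oblivious adversary the extra term falls to $\widetilde O(\Lambda\sqrt{SAT})$ when the layers share one range, which yields minimax-optimal scale-free regret for stochastic losses. An extra term of this order is necessary even on some MDPs whose known-range regret is $\widetilde O(\sqrt T)$.

## 1 Scale-Free Reinforcement Learning

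This paper studies online learning in episodic Markov decision processes (MDPs) when nothing is known about the size of the losses. There are $S$ states in total, split into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. Each state has at most $A$ actions. We write $\mathcal E_h$ for the state-action pairs in layer $h$, and $\mathcal E=\bigcup_h\mathcal E_h$. An unknown kernel $P$ moves the learner from each layer to the next.

> **Protocol 1. Adversarial MDP with bandit feedback.**
> For $t=1,\dots,T$:
> 1. The adversary chooses a loss table $\ell_t:\mathcal E\to\mathbb R$.
> 2. Without seeing $\ell_t$, the learner chooses a Markov policy $\pi_t$.
> 3. The learner runs $\pi_t$, visits pairs $e_{t,1},\dots,e_{t,H}$, and observes $\ell_t(e_{t,1}),\dots,\ell_t(e_{t,H})$.
>
> Let $q^\pi(e)$ be the probability that $\pi$ visits $e$. We measure performance by
> $$\mathrm{Regret}_T(\pi)=\sum_{t=1}^T\langle q^{\pi_t}-q^\pi,\ell_t\rangle,\qquad \mathrm{Regret}_T=\max_\pi\mathrm{Regret}_T(\pi).$$

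An *adaptive* adversary may choose $\ell_t$ using all earlier policies and trajectories. An *oblivious* one fixes the tables in advance. The size of the losses is described by
$$M_h=\max_{t\le T,\ e\in\mathcal E_h}|\ell_t(e)|,\qquad \Lambda=\sum_{h=1}^HM_h,\qquad M=\max_hM_h .$$

When the range is known, the UOB-REPS algorithm [1] has regret $\widetilde O(\Lambda S\sqrt{AT})$ up to lower-order terms, and there is a lower bound of $\Omega(HM\sqrt{SAT})$ [2]. Our goal is to match known-range guarantees with a *scale-free* algorithm: one that receives no bound on the losses and behaves identically when they are all multiplied by a positive constant.

Such algorithms are well understood under full information [3, 4] and for multi-armed bandits [5, 6, 7]. MDPs are harder, because the largest losses may sit in states that the learner does not yet know how to reach. Chen and Zhang [7] gave the first scale-free algorithm for Protocol 1, with
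$$\mathrm{Regret}_T\le\widetilde O\big(\Lambda S^{3/2}\sqrt{AT}\big).\tag{1}$$
They removed the extra $\sqrt S$ for sufficiently large $T$ when all states are reachable, and left the general case open. To our knowledge, (1) is still the best general bound.

**Our new upper bound.** Given any algorithm with regret $\Lambda R$ for known $\Lambda$, we construct a scale-free algorithm that satisfies, with high probability against adaptive adversaries,
$$\mathrm{Regret}_T\le 8\Lambda R+\widetilde O\big(\Lambda\sqrt{HSAT}\big).\tag{2}$$
Since $H\le S$, applying (2) to UOB-REPS answers the open question, with no reachability assumption.

**Comparison with previous bounds.** The result improves on (1) in three further ways.

- The reduction is black-box, and its extra term has the same dependence on $S$, $A$ and $T$ as the lower bound. Improvements to the known-range rate in these parameters therefore carry over to unknown range.
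- Against oblivious adversaries we reduce the extra term to $\widetilde O(HM\sqrt{SAT})$, which matches the lower bound in $H$ too. For stochastic losses this gives the minimax rate (Section 4).
- The extra term is necessary. We exhibit a kernel on which the regret is $\widetilde O(M\sqrt T)$ when $M$ is known and $\Omega(MT^{2/3})$ when it is not (Section 5).

## 2 Notation

Let $N=|\mathcal E|\le SA$, $N_h=|\mathcal E_h|$ and $S_h=|\mathcal S_h|$. After layer $H$ the episode ends in a terminal state, at which all value functions are zero. For a function $V$ on states, $P_eV$ is its mean under $P(\cdot\mid e)$. For a distribution $\rho$ over policies, $q^\rho=\mathbb E_{\pi\sim\rho}\,q^\pi$. We write $q(B)=\sum_{e\in B}q(e)$, $x_+=\max(x,0)$ and $0/0=0$.

A table is a *unit table* if it is non-negative and $\sum_h\max_{e\in\mathcal E_h}\ell(e)\le1$. Given $\delta\in(0,1)$, we set $\iota=6\log(2NT/\delta)$. The notation $O$ hides universal constants, and $\widetilde O$ also hides powers of $\iota$. Complete proofs are in the appendix.

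## 3 Overview of Approach

We proceed in two steps. First we reduce scale-free learning to known-range learning together with a loss-free exploration problem (Sections 3.1 and 3.2). Then we solve the exploration problem at a cost linear in $N$ (Section 3.3).

### 3.1 Clipping and Covers

We clip each loss at a threshold determined by earlier observations. This device is due to Cutkosky [8], and we use the telescoping bound on its error as presented in [9, Section 3.2]. Under bandit feedback, clipping must be combined with forced exploration, as in [7]. We need the exploration distribution to have the following property, where $n$ is the number of episodes spent learning it.

**Definition.** A distribution $\rho$ over policies *$C$-covers* a set $B\subseteq\mathcal E_h$ if
$$q^\pi(B)\le C\big(q^\rho(B)+1/n\big)\quad\text{for every policy }\pi.\tag{3}$$

The additive error $C/n$ is paid once for the whole set, however many pairs it contains.

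> **Algorithm 1. Reduction to known range.**
> **Input:** a learner BASE, an explorer, and a length $n\le T$.
> Run the explorer for $n$ episodes to obtain $\rho$. Set $c_1=\dots=c_H=\lambda=0$ and start BASE with horizon $T$.
> For $t=n+1,\dots,T$:
> 1. With probability $n/T$, play a policy drawn from $\rho$ and do not call BASE.
> 2. Otherwise play the next policy of BASE. Give it the trajectory and the losses $\big(\mathrm{clip}_{[-c_h,c_h]}\,\ell_t(e_{t,h})+c_h\big)/(2\lambda)$.
> 3. In either case, set $c_h\leftarrow\max(c_h,|\ell_t(e_{t,h})|)$ for all $h$. If now $\sum_hc_h>\lambda$, set $\lambda\leftarrow2\sum_hc_h$ and restart BASE.

**Theorem 1.** *Suppose that against every adaptive adversary playing unit tables, BASE has regret at most $R\ge0$ with probability at least $1-\delta/(2T^2)$. Run Algorithm 1 with Algorithm 2 as the explorer and $n=\min\{T,\lceil\sqrt{HNT\iota^3}\rceil\}$. The resulting algorithm is scale-free. Against every adaptive adversary, with probability at least $1-\delta$,*
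$$\mathrm{Regret}_T\le8\Lambda R+O\big(\Lambda\sqrt{HNT\iota^3}\big).$$

Here $\Lambda$ is the realized range, which may be random. Appendix D verifies that UOB-REPS achieves $R=\widetilde O(S\sqrt{AT}+S^3A)$ on unit tables. This gives the following.

**Corollary 2.** *There is a scale-free algorithm that, against every adaptive adversary and with probability at least $1-\delta$, satisfies*
$$\mathrm{Regret}_T\le\widetilde O\big(\Lambda S\sqrt{AT}+\Lambda S^3A\big).$$

The second term comes entirely from the known-range algorithm. Up to logarithms, it is no larger than (1) whenever (1) is below the trivial bound $2\Lambda T$.

### 3.2 Proof Sketch of Theorem 1

The scale $\lambda$ at least doubles at each restart and never exceeds $2\Lambda$. The regrets of all copies of BASE therefore sum to at most $8\Lambda R$. Exploration costs about $\Lambda n$.

What remains is the clipping error $d_t(e)=(|\ell_t(e)|-c_h)_+$. Any error that the learner actually sees raises a threshold by the same amount, so the observed errors total at most $\Lambda$. Since $\rho$ is played with probability $n/T$, this implies
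$$\sum_t\langle q^\rho,d_t\rangle\le\widetilde O(\Lambda T/n).$$

The comparator may collect errors that the learner never sees. To control them, we apply (3) to the level sets of $d_t$ and integrate:
$$\sum_t\langle q^\pi,d_t\rangle\le C\sum_t\langle q^\rho,d_t\rangle+\frac{C\Lambda T}n\le\widetilde O\Big(\frac{C\Lambda T}n\Big).$$
Balancing this against $\Lambda n$ gives an extra term of $\widetilde O(\Lambda\sqrt{CT})$.

In these terms, (1) corresponds to $C\approx S^3A$. The method of [7], following [10], solves a separate reinforcement learning problem for each state. One factor of $S$ is lost by dividing the episodes among these problems, and another by summing over the poorly explored states. We avoid both losses.

### 3.3 Learning a Cover

Our explorer propagates a bonus inversely proportional to a sample size, as in [11]. It uses the slowly growing windows of [12].

> **Algorithm 2. Model-free explorer.**
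> Split the visits to each pair into consecutive windows of lengths $m_j=\lceil H(1+1/H)^j\rceil$, $j\ge1$. Initialize $Q\equiv1$, and always let $V(s)=\max_aQ(s,a)$.
> For $k=1,\dots,n$:
> 1. Play a deterministic policy $\pi^k$ that is greedy for $Q$. At each visited pair, record the value $V$ of the next state.
> 2. After the episode, for each pair $e$ that has just completed a window, of length $m$ and recorded mean $\bar X$, set $Q(e)\leftarrow\min\{Q(e),\bar X+20\iota/m\}$.
>
> Return the uniform distribution $\rho$ on $\pi^1,\dots,\pi^n$.

**Theorem 3.** *For any $n\le T$, with probability at least $1-\delta/4$, the output of Algorithm 2 $C$-covers every subset of every layer, with $C=O(HN\iota^2)$.*

Two observations drive the proof. First, each recorded value comes from a function fixed before the transition, and these functions only decrease. Martingale bounds therefore control the final value function directly. That one function certifies (3) for all sets, so no union bound over sets is needed.

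Second, the bonus $20\iota/m$ is too small to make $V$ optimistic, since sampling errors can have order $m^{-1/2}$. It does make the concave transform
$$\varphi(V)=V-V^2/4$$
optimistic, because the gain in Jensen's inequality pays for the variance. A related quadratic correction appears in the quasi-optimism analysis of [13]. For other formulations of coverage as an exploration objective, see [14, 15].

## 4 Generalizations

Against an oblivious adversary we need to cover only the level sets of the tables, which are fixed in advance. A model-based explorer then saves the factor $H$ in Theorem 3.

> **Algorithm 3. Model-based explorer.**
> Split the visits to each pair into consecutive batches of sizes $1,2,4,\dots$. Before each of the $n$ episodes, let $\widehat P_e$ be the empirical next-state distribution of the last completed batch of $e$, and let $m(e)$ be its size. Compute, backward through the layers,
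> $$Q(e)=\min\{1,\widehat P_eV+20\iota/m(e)\},\qquad V(s)=\max_aQ(s,a),$$
> with $Q(e)=1$ if $e$ is unvisited. Play a deterministic greedy policy.
> Return the uniform distribution on the $n$ policies played.

We also want BASE to face an oblivious sequence, so we freeze the thresholds between restarts. We replace step 3 of Algorithm 1 by the following.

> 3′. If $\max_h|\ell_t(e_{t,h})|>\lambda/H$, set $\lambda\leftarrow2H\max_h|\ell_t(e_{t,h})|$, set every $c_h\leftarrow\lambda/H$, and restart BASE.

**Theorem 4.** *Suppose that on every fixed sequence of tables with entries in $[0,1/H]$, BASE has regret at most $R\ge0$ with probability at least $1-\delta/(2T^2)$. Run Algorithm 1 with step 3′, Algorithm 3 and $n=\min\{T,\lceil\sqrt{NT\iota^3}\rceil\}$. The resulting algorithm is scale-free. Against every oblivious adversary, with probability at least $1-\delta$,*
$$\mathrm{Regret}_T\le8HMR+O\big(HM\sqrt{NT\iota^3}\big).$$

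Frozen thresholds also preserve i.i.d. losses, so BASE can be an algorithm for stochastic MDPs.

**Corollary 5.** *Suppose each layer has at most $S_0$ states. Suppose the tables are i.i.d., with mean $\bar\ell$ and independent entries in $[-M,M]$ for an unknown $M$. There is a scale-free algorithm that, for every $T$, satisfies with probability at least $1-\delta$*
$$\max_\pi\sum_{t=1}^T\langle q^{\pi_t}-q^\pi,\bar\ell\rangle\le\widetilde O\big(M\sqrt{H^3S_0AT}\big).$$

Up to logarithms, this matches the lower bound of [2], which applies even when $M$ is known.

## 5 Lower Bounds

One might hope for a reduction that loses only a constant factor on each individual MDP. The next result rules this out.

**Theorem 6.** *For all integers $K\ge2$ and $T\ge K^3$, there is a kernel with $H=2$, $S=3$ and $N=K+3$ for which the following hold, even if the learner is given the kernel.*

1. *If $M$ is known, some algorithm has expected regret $O(M\sqrt{T\log K})$ on every fixed loss sequence.*
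2. *For every algorithm that is not given $M$, some fixed loss sequence causes expected regret greater than $M\sqrt{KT}/8$.*

Thus the term $\sqrt{NT}$ is needed even when $R$ is much smaller. Taking $K=\lfloor T^{1/3}\rfloor$ separates the rates $\widetilde O(\sqrt T)$ and $\Omega(T^{2/3})$.

In the construction, a costly action leads with small probability to a state with many actions. A known range limits how much that state can matter. With an unknown range it could dominate all other losses, so the learner must keep paying to inspect it. The idea of hiding a large payoff on a rarely played action follows the bandit lower bound of [5].

## 6 Discussion

For tabular MDPs, the worst-case cost of an unknown range is a constant factor plus a term of the order of the known-range lower bound. This holds up to logarithms against oblivious adversaries, and up to a further $\sqrt H$ against adaptive ones. We do not know whether that $\sqrt H$ is necessary. Removing $H$ from Theorem 3 would eliminate it.

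We do not address the gap between $S$ and $\sqrt S$ in the known-range bounds quoted in Section 1. Our reduction also requires the class of losses to be closed under clipping. Linear losses are not, so linear function approximation needs an additional argument.

## References

[1] C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML 2020.

[2] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT 2021.

[3] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[4] F. Orabona, D. Pál. Scale-free online learning. Theoretical Computer Science, 2018.

[5] H. Hadiji, G. Stoltz. Adaptation to the range in K-armed bandits. JMLR, 2023.

[6] S. R. Putta, S. Agrawal. Scale-free adversarial multi armed bandits. ALT 2022.

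[7] M. Chen, X. Zhang. Scale-free adversarial reinforcement learning. COLT 2024.

[8] A. Cutkosky. Artificial constraints and hints for unbounded online learning. COLT 2019.

[9] A. Cutkosky, Z. Mhammedi. Fully unconstrained online learning. NeurIPS 2024.

[10] C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML 2020.

[11] P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, M. Valko. Fast active learning for pure exploration in reinforcement learning. ICML 2021.

[12] Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS 2020.

[13] H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR 2025.

[14] A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Active coverage for PAC reinforcement learning. COLT 2023.

[15] P. Amortila, D. J. Foster, A. Krishnamurthy. Scalable online exploration via coverability. ICML 2024.

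[16] Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. COLT 2024.

[17] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS 2015.

[18] A. Zimin, G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS 2013.

## A Proof of Lower Bound

The initial state has two actions, *stay* and *go*. The second layer has a state $x$ with one action and a state $y$ with $K$ actions. Action *stay* leads to $x$. Action *go* leads to $y$ with probability $1/K$ and to $x$ otherwise.

**Part 1.** Shift and rescale the losses to $[0,1]$. As in [18], run entropic mirror descent (Lemma 12) over the occupancy vectors, starting from the uniform policy. Use the unbiased estimates $\hat\ell_t(e)=\ell_t(e)\mathbf 1\{e\text{ visited}\}/\hat q_t(e)$. Take $\eta_e=\eta_y:=\sqrt{\log(2K)}/(K\sqrt T)$ for the pairs at $y$, and $\eta_e=1/\sqrt T$ for the other three.

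The other three pairs have initial occupancy at least $1/2$. Each pair at $y$ has initial occupancy $1/(2K^2)$, and any policy gives them total occupancy at most $1/K$. Also $\mathbb E[\hat q_t(e)\hat\ell_t(e)^2]\le1$. Lemma 12 therefore bounds the expected regret by
$$O(\sqrt T)+\frac{\log(2K)+1}{K\eta_y}+\frac{TK\eta_y}2=O(\sqrt{T\log K}).$$

**Part 2.** Let $r=\sqrt{KT}/8$, and suppose the expected regret is at most $rM$ on every sequence.

First let *go* have loss $1$ in every episode, with all other losses zero. The learner plays *go* at most $r$ times in expectation. Hence some pair $e^\star$ at $y$ has at most $r/K^2$ expected visits.

Set $w=\lfloor K^{3/2}\sqrt T\rfloor$, so that $K\le w\le T$. There are at least $T/(2w)$ disjoint blocks of $w$ consecutive episodes. For one such block $I$, the probability of visiting $e^\star$ during $I$ is at most $2wr/(K^2T)\le1/4$.

Now change the loss of $e^\star$ to $-M$ during $I$, where $M\ge1$. The two interactions agree until the first visit to $e^\star$ in $I$. Each later episode visits $e^\star$ with conditional probability at most $1/K$. The expected number of visits during $I$ is therefore at most $\frac14(1+w/K)\le w/(2K)$.

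The learner's expected loss is thus at least $-Mw/(2K)$. The policy that plays *go* and then the action of $e^\star$ has total loss $T-Mw/K$. It follows that
$$rM\ge\frac{Mw}{2K}-T\ge2rM-T,$$
which fails for large $M$. ∎

## B Analysis of the Reduction

The proofs in Appendices B–D use the inequalities of Appendix E. Each proof excludes at most $10N^2T^4$ events of probability at most $e^{-\iota}$, and their total probability is below $\delta/4$.

Let $\Gamma=\Lambda$ if step 3 is used, and $\Gamma=HM$ if step 3′ is used. Let $\lambda_j$ be the scale used with the $j$th copy of BASE. Let $\mathrm{Reg}_j(\pi)$ be that copy's regret against $\pi$ on the normalized tables it receives. A *level set* is a set $\{e\in\mathcal E_h:|\ell_t(e)|>z\}$ for some $t,h,z$.

**Lemma 7.** *We always have $\sum_j\lambda_j\le4\Gamma$. Moreover, with probability at least $1-\delta/4$, the following implication holds. If $\rho$ $C$-covers all level sets, then for all $\pi$,*
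$$\mathrm{Regret}_T(\pi)\le\sum_j2\lambda_j\mathrm{Reg}_j(\pi)+\Gamma\Big(6n+8\iota+\frac{7C\iota T}n\Big).$$

*Proof.* Under either rule, $\sum_hc_h\le\lambda\le2\Gamma$ between episodes, and each restart at least doubles $\lambda$. This proves the first claim.

Let $c_{t,h}$ be the threshold at the start of episode $t>n$. Define $d_t(e)=(|\ell_t(e)|-c_{t,h})_+$ for $e\in\mathcal E_h$.

By Lemma 10(b), at most $3n+\iota$ episodes do not call BASE, and each costs at most $2\Gamma$. Adding a constant to all losses in a layer does not change regret. Therefore
$$\mathrm{Regret}_T(\pi)\le2\Gamma(3n+\iota)+\sum_j2\lambda_j\mathrm{Reg}_j(\pi)+\sum_{t>n}\langle q^{\pi_t}+q^\pi,d_t\rangle.\tag{4}$$

Let $X_t=\sum_hd_t(e_{t,h})$. Both rules ensure $d_t(e_{t,h})\le c_{t+1,h}-c_{t,h}$, so $\sum_tX_t\le2\Gamma$. Also
$$0\le X_t\le b_t:=\sum_h\max_{\tau\le t,\ e\in\mathcal E_h}|\ell_\tau(e)|\le\Gamma.$$
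The bound $b_t$ is non-decreasing and is determined before the learner moves in episode $t$.

Given the past, $\ell_t$ and $\pi_t$, the mean of $X_t$ is $\langle q^{\pi_t},d_t\rangle$. Given only the past and $\ell_t$, its mean is at least $\frac nT\langle q^\rho,d_t\rangle$. Applying Lemma 10(d) in these two filtrations gives
$$\sum_{t>n}\langle q^{\pi_t},d_t\rangle\le6\Gamma\iota,\qquad\sum_{t>n}\langle q^\rho,d_t\rangle\le\frac{6\Gamma\iota T}n.\tag{5}$$

Finally, for $e\in\mathcal E_h$ we have $d_t(e)=\int_{c_{t,h}}^\infty\mathbf 1\{|\ell_t(e)|>z\}\,dz$, and the integrand vanishes for $z\ge M_h$. Apply (3) under the integral for $z<M_h$ and sum over the layers. This yields
$$\langle q^\pi,d_t\rangle\le C\langle q^\rho,d_t\rangle+C\Gamma/n.$$
Combining this with (4) and (5) proves the lemma. ∎

**Proof of Theorem 1.** The explorer ignores the losses. Multiplying the losses by a positive constant multiplies $c_h$ and $\lambda$ by that constant, so the restarts and the inputs to BASE are unchanged. Hence the algorithm is scale-free.

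If $n=T$, the trivial bound $2\Lambda T$ suffices. Otherwise, condition on the history at the start of a copy of BASE. Each table it receives is a unit table, determined before it draws the corresponding policy. It therefore faces a valid adaptive adversary. Appending zero tables extends its run to $T$ episodes without changing its regret.

There are at most $T$ copies. With probability at least $1-\delta/2$, all of them satisfy $\max_\pi\mathrm{Reg}_j(\pi)\le R$. Now apply Lemma 7 and Theorem 3, and substitute the value of $n$. ∎

**Proof of Theorem 4.** Scale invariance and the case $n=T$ are as above. There are at most $NT$ non-empty level sets, all fixed in advance, so Lemma 8 below gives $C=O(N\iota^2)$.

Condition on the history at the start of a copy of BASE and on all the exploration coins. The tables that this copy would receive if it were never restarted then form a fixed sequence with entries in $[0,1/H]$. Apply the guarantee of BASE to each prefix of this sequence, padded with zeros. A union bound over at most $T$ prefixes and $T$ copies handles the random restart times. Thus $\max_\pi\mathrm{Reg}_j(\pi)\le R$ for all $j$ with probability at least $1-\delta/2$, and Lemma 7 completes the proof. ∎

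**Proof of Corollary 5.** We use the following result [16, Theorem 1]. Consider an MDP with $S_0$ states at each of $H$ steps, $A$ actions, and independent stochastic rewards in $[0,1]$. For every $T$, the MVP algorithm has pseudo-regret $\widetilde O(\sqrt{H^3S_0AT})$ with probability at least $1-\delta$. Here pseudo-regret means regret measured with the mean rewards.

Run the algorithm of Theorem 4 with MVP as BASE, converting a normalized loss $z$ into the reward $1-Hz$. Let $\pi^\star$ be optimal for $\bar\ell$. Lemmas 7 and 8 apply conditionally on the tables.

Given the history at its start, each copy of MVP faces a stochastic MDP. Pseudo-regret is non-decreasing in time, so its bound also holds when the copy is stopped. The maximal Azuma inequality then gives $\mathrm{Reg}_j(\pi^\star)\le\widetilde O(\sqrt{HS_0AT})$ for all $j$.

Since $N\le HS_0A$, Lemma 7 yields $\mathrm{Regret}_T(\pi^\star)\le\widetilde O(M\sqrt{H^3S_0AT})$. One more use of Azuma's inequality replaces $\ell_t$ by $\bar\ell$ at a cost of $O(HM\sqrt{T\iota})$. Rescaling $\delta$ finishes the proof. ∎

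## C Analysis of the Explorers

Let $Q^k,V^k$ be the values used in episode $k$, and let $s^k_h,e^k_h$ be the states and pairs it visits. Write
$$W=\sum_{k=1}^nV^k(s_1).$$
Let $\nu(e)$ be the total number of visits to $e$. For non-empty $B\subseteq\mathcal E_h$, define
$$\alpha_B=\min\Big\{\frac34,\ \frac{5\iota}{\max_{e\in B}\nu(e)}\Big\}.$$
By Lemma 10(b), $\nu(e)\le2nq^\rho(e)+\iota$ for all $e$. Hence $1/\alpha_B\le2(1+nq^\rho(B))$ for all $B$. Consequently, $\rho$ $(2W)$-covers $B$ whenever
$$\alpha_B\,q^\pi(B)\le W/n\quad\text{for all }\pi.\tag{6}$$
For each explorer we prove (6) and then bound $W$.

Let $u_B$ denote the largest probability of reaching $B$. That is, $u_B(e)=\mathbf 1\{e\in B\}$ in layer $h$, $u_B(e)=P_eu_B$ in earlier layers, and $u_B(s)=\max_au_B(s,a)$. The function $\varphi(x)=x-x^2/4$ maps $[0,1]$ increasingly onto $[0,3/4]$, with derivative in $[1/2,1]$.

### C.1 Proof of Theorem 3

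**Optimism.** Let $Q,V$ be the final values. Apply Lemma 11 to the recorded values in every window of length at most $n$, padding unfinished windows with zeros.

If $Q(e)<1$, then $Q(e)=\bar X+20\iota/m$ for a completed window of length $m\le\nu(e)$. Each value in that window is $V^k(s')$ for a fresh sample $s'\sim P(\cdot\mid e)$, and $V^k\ge V$. Therefore
$$Q(e)=1\qquad\text{or}\qquad\varphi(Q(e))\ge P_e\,\varphi(V)+5\iota/\nu(e).\tag{7}$$

Fix any non-empty $B\subseteq\mathcal E_h$. By (7), the inequality $\varphi(Q(e))\ge\alpha_Bu_B(e)$ holds in layer $h$. If it holds in one layer, then $\varphi(V)\ge\alpha_Bu_B$ there, and (7) gives it in the preceding layer. Hence
$$\alpha_B\,q^\pi(B)\le\varphi(V(s_1))\le V(s_1)\le W/n,$$
where the last step uses that the values only decrease. This is (6).

**Bounding $W$.** Let $W_h=\sum_kV^k(s^k_h)$. Since the policies are greedy, $W_h=\sum_kQ^k(e^k_h)$. We have $m_1=H+1$ and $m_{j+1}/m_j\le1+2/H$. Each pair completes at most $2H\log n\le H\iota$ windows.

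The first window of a pair contributes at most $H+1$ to $W_h$. If window $j$ has recorded mean $\bar X_j$, then window $j+1$ contributes at most
$$m_{j+1}\big(\bar X_j+20\iota/m_j\big)\le(1+2/H)\big(m_j\bar X_j+20\iota\big).$$
The recorded values of all pairs in layer $h$ sum to $W_{h+1}$. Thus
$$W_h\le(1+2/H)\big(W_{h+1}+22HN_h\iota^2\big),\qquad W_{H+1}=0.$$
Since $(1+2/H)^H<8$, we conclude that $W=W_1\le176HN\iota^2$. ∎

### C.2 Covering a Fixed Family

**Lemma 8.** *Let $n\le T$. Fix a family of at most $NT$ sets, each contained in one layer. The family need not be known to the algorithm. With probability at least $1-\delta/4$, the output of Algorithm 3 $C$-covers all of them, with $C=O(N\iota^2)$.*

*Proof.* Draw in advance an independent sequence of next states for each pair, and let the $i$th visit to the pair use the $i$th entry. This does not change the law of the interaction. Index the batches by $(e,j)$, where the batch size is $2^j\le n$. There are at most $N\iota$ batches, and they are mutually independent.

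**Optimism.** For each $B$ in the family, $\alpha_B$ takes one of at most $n+1$ deterministic values. For each such value $\alpha$, apply Lemma 11 to the fixed function $f=\varphi^{-1}(\alpha u_B)$ on every batch in the layers preceding $B$.

Now take $\alpha=\alpha_B$ and fix $k$. We show $\varphi(Q^k(e))\ge\alpha_Bu_B(e)$ by backward induction. The claim is clear if $Q^k(e)=1$ or $u_B(e)=0$, so assume neither holds.

For $e\in B$, we have $\varphi(Q^k(e))\ge10\iota/m(e)\ge\alpha_B$. For $e$ in an earlier layer, the induction hypothesis gives $V^k\ge f$ on the next layer. Hence
$$\varphi(Q^k(e))\ge\varphi\big(\widehat P_ef+20\iota/m(e)\big)\ge P_e\,\varphi(f)=\alpha_Bu_B(e).$$
Thus $\alpha_B\,q^\pi(B)\le V^k(s_1)$ for every $k$. Averaging over $k$ gives (6).

**Total estimation error.** For a $[0,1]$-valued function $V$ and a batch $(e,j)$ with empirical distribution $\widehat P_{e,j}$, define
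$$Z_{e,j}(V)=\frac{2^j}6\Big(\widehat P_{e,j}V-P_eV-\frac16\mathrm{Var}_{P_e}(V)\Big).$$
If $V$ is independent of the batch, then $\mathbb E\exp Z_{e,j}(V)\le1$, because $\exp(x)\le1+x+x^2$ for $|x|\le1$.

The actual functions $V^k$ depend on the batches. We handle this with the profile-counting argument of [16]. A *schedule* $\sigma$ assigns to every batch a completion episode in $\{1,\dots,n,\infty\}$. For a fixed schedule, define $V^{k,\sigma}$ by the recursion of Algorithm 3, using for each pair the largest batch scheduled before episode $k$. On layer $h+1$, this function depends only on batches in layers $h+1,\dots,H$.

A *selection* $\chi$ either omits a batch or assigns it an index in $\{1,\dots,n\}$. For fixed $\sigma$ and $\chi$,
$$\mathbb E\exp\Big(\sum_{(e,j)\text{ selected}}Z_{e,j}\big(V^{\chi(e,j),\sigma}\big)\Big)\le1.$$
To see this, integrate out the batches of layer 1 with all later layers fixed, then those of layer 2, and so on.

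There are at most $(n+1)^{2N\iota}\le\exp(2N\iota^2)$ choices of $(\sigma,\chi)$. Apply Markov's inequality and a union bound. Then take the realized schedule and the maximizing selection. With probability at least $1-e^{-\iota}$, this gives
$$\sum_{e,j}\max_{k\le n}Z_{e,j}(V^k)_+\le3N\iota^2.\tag{8}$$

**Bounding $W$.** Let $\psi(x)=x+x^2/4$. On $[0,1]$ it is increasing, $\frac32$-Lipschitz and at most $\frac54$. It also satisfies $P_e\,\psi(V)=\psi(P_eV)+\frac14\mathrm{Var}_{P_e}(V)$. If episode $k$ uses batch $(e,j)$, these facts give
$$\psi(Q^k(e))\le P_e\,\psi(V^k)+b^k(e),\qquad b^k(e):=\frac{30\iota+9Z_{e,j}(V^k)_+}{2^j}.$$
For an unvisited pair, the same inequality holds with $b^k(e):=5/4$. The function $b^k$ is determined before episode $k$.

Since the policy is greedy, $\psi(V^k(s^k_h))+\sum_{i<h}b^k(e^k_i)$ is a submartingale in $h$. Stop it at the first $h$ with $\sum_{i\le h}b^k(e^k_i)\ge1$, or at $H+1$ if there is none. This is a stopping time, because $s^k_h$ determines $e^k_h$. With $\mathbb E_k$ denoting expectation given the earlier episodes, we obtain
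$$V^k(s_1)\le\tfrac94\,\mathbb E_kX_k,\qquad X_k:=\min\Big\{1,\sum_hb^k(e^k_h)\Big\}.$$

A pair is visited at most $2^{j+1}$ times while its batch $j$ is in use. So (8) gives
$$\sum_kX_k\le\tfrac54N+2\big(30N\iota^2+27N\iota^2\big).$$
By Lemma 10(a), $W=O(N\iota^2)$. ∎

## D A Known-Range Algorithm for Unit Tables

The analysis of UOB-REPS in [1] uses one range for all layers. Corollary 2 needs a bound in terms of the sum of the layer ranges, so we give the argument here. The algorithm and the proof follow [1] with minor changes.

**Proposition 9.** *There is an algorithm that, against every adaptive adversary playing unit tables, has regret $O(\iota\sqrt{SNT}+S^2N\iota^2)$ with probability at least $1-\delta$.*

*Proof.* Let $\nu_t(e)$ be the number of visits to $e$ before episode $t$, or $1$ if there are none. Let $\widehat P_t$ be the empirical kernel, chosen arbitrarily at unvisited pairs. Let $\mathcal P_t$ be the set of kernels $P'$ such that
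$$\Big|\sqrt{P'(s'\mid e)}-\sqrt{\widehat P_\tau(s'\mid e)}\Big|\le\sqrt{\iota/\nu_\tau(e)}\quad\text{for all }\tau\le t,\ e,\ s'.$$
By the Chernoff bound and $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$, we may assume that $P\in\mathcal P_t$ for all $t$. If $\mathcal P_t$ ever becomes empty, the algorithm plays arbitrarily.

Let $\Omega_t$ be the set of occupancy vectors $q^{P',\pi}$ with $P'\in\mathcal P_t$. These sets are nested. They are compact and convex, because the constraints are linear in the occupancies of triples $(s,a,s')$.

Run mirror descent (Lemma 12) on the sets $\Omega_t$ with all rates equal to $\gamma=\sqrt{H\iota/(NT)}$. Start from the uniform policy under the uniform kernel. Play $\pi_t(a\mid s)\propto\hat q_t(s,a)$, and use the estimates
$$\hat\ell_t(e)=\frac{\ell_t(e)\mathbf 1\{e\text{ visited}\}}{U_t(e)+\gamma},\qquad U_t(e)=\max_{P'\in\mathcal P_t}q^{P',\pi_t}(e).$$

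**Transition error.** Write $q_t=q^{\pi_t}$, and define
$$\Delta_t=\sum_e\ell_t(e)\max_{P'\in\mathcal P_t}\big|q^{P',\pi_t}(e)-q_t(e)\big|,\qquad G_{t,h}=\sum_{e\in\mathcal E_h}\frac{q_t(e)}{\nu_t(e)},\qquad G_t=\sum_hG_{t,h}.$$
Fix $P'\in\mathcal P_t$. For $e\in\mathcal E_h$ with $h<H$,
$$|P'(s'\mid e)-P(s'\mid e)|\le\varepsilon(s'\mid e):=4\sqrt{P(s'\mid e)\,\iota/\nu_t(e)}+4\iota/\nu_t(e).$$
The total variation distance between these two rows is therefore at most $\zeta(e):=4\sqrt{S_{h+1}\iota/\nu_t(e)}$.

Let $p(x\mid s')$ and $p'(x\mid s')$ be the probabilities that $\pi_t$ reaches state $x$ from $s'$ under $P$ and $P'$. Let $Y(s')$ be the minimum of $1$ and the expected sum of $\zeta$ from $s'$ onward, under $P$ and $\pi_t$. Coupling the two chains gives $p'(x\mid s')\le p(x\mid s')+Y(s')$. Replacing $P$ by $P'$ one layer at a time then gives
$$|p'(x\mid s_1)-p(x\mid s_1)|\le\sum_{e,s'}q_t(e)\,\varepsilon(s'\mid e)\big(p(x\mid s')+Y(s')\big),\tag{9}$$
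where $e$ ranges over layers $1,\dots,H-1$. The right side does not depend on $P'$.

By Jensen's and the Cauchy–Schwarz inequalities, the mean of $Y^2$ in each layer under $\pi_t$ is at most $16S\iota G_t$. Further uses of Cauchy–Schwarz give
$$\sum_{e,s'}q_t(e)\,\varepsilon(s'\mid e)\le4\sqrt{S\iota G_t}+4S\iota G_t,$$
$$\sum_{e,s'}q_t(e)\,\varepsilon(s'\mid e)Y(s')\le\sum_{h<H}4\sqrt{S_{h+1}\iota G_{t,h}}\sqrt{16S\iota G_t}+4S\iota G_t\le20S\iota G_t.$$

Multiply (9) by $g(x)=\sum_a\pi_t(a\mid x)\ell_t(x,a)$ and sum over $x$. For a unit table, $\sum_xg(x)p(x\mid s')\le1$ and $\sum_xg(x)\le S$. Therefore
$$\Delta_t\le4\sqrt{S\iota G_t}+24S^2\iota G_t.$$
Lemma 10(a) gives $\sum_tG_{t,h}\le2N_h(2+\log T)+2\iota$ for each $h$. Hence $\sum_tG_t=O(N\iota)$, and
$$\sum_t\Delta_t=O\big(\iota\sqrt{SNT}+S^2N\iota^2\big).\tag{10}$$

**Loss estimates.** We use the implicit exploration argument of [17]. Whenever $P\in\mathcal P_t$ we have $U_t\ge q_t$. The inequality $\exp(z)\le1/(1-z)$ gives
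$$\exp(\gamma\hat\ell_t(e))\le1+\gamma\ell_t(e)\mathbf 1\{e\text{ visited}\}/U_t(e),$$
and the right side has conditional mean at most $\exp(\gamma\ell_t(e))$. Apply Markov's inequality to the resulting supermartingale, stopped if $P$ leaves $\mathcal P_t$. We obtain
$$\sum_t\big(\hat\ell_t(e)-\ell_t(e)\big)\le\iota/\gamma\quad\text{for every }e.\tag{11}$$

**Regret.** For any $\pi$, write
$$\langle q_t-q^\pi,\ell_t\rangle=\langle q_t-\hat q_t,\ell_t\rangle+\langle\hat q_t,\ell_t-\hat\ell_t\rangle+\langle\hat q_t-q^\pi,\hat\ell_t\rangle+\langle q^\pi,\hat\ell_t-\ell_t\rangle.$$
We bound the four terms using $\hat q_t\le U_t$.

- The first is at most $\Delta_t$.
- The second has conditional mean at most $\sum_e\ell_t(e)(U_t(e)-q_t(e)+\gamma)\le\Delta_t+\gamma N$. Since $\langle\hat q_t,\hat\ell_t\rangle\in[0,1]$, Azuma's inequality bounds its total deviation by $\sqrt{2T\iota}$.
- For the third, the initial divergence is at most $H\iota/\gamma$, and $\hat q_t(e)\hat\ell_t(e)^2\le\hat\ell_t(e)$. By Lemma 12 and (11), its sum is at most $H\iota/\gamma+\gamma NT+N\iota$.
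- The fourth sums to at most $H\iota/\gamma$ by (11).

Now substitute $\gamma$, and use (10) and $H\le S$. ∎

## E Technical Lemmas

In Lemmas 10 and 11, $X_1,\dots,X_m$ is an adapted sequence, and $\mathbb E_i$ denotes expectation given the past before step $i$.

**Lemma 10.** *Each of (a)–(c) holds with probability at least $1-e^{-\iota}$, and (d) holds with probability at least $1-me^{-\iota}$.*

*(a) If $X_i\in[0,1]$, then $\sum_i\mathbb E_iX_i\le2\sum_iX_i+2\iota$.*

*(b) If $X_i\in[0,1]$, then $\sum_iX_i\le2\sum_i\mathbb E_iX_i+\iota$.*

*(c) If $X_i\in[-1,1]$, then $\sum_i\mathbb E_i[X_i-X_i^2/4]\le\sum_iX_i+4\iota$.*

*(d) If $X_i\in[0,b_i]$ for a predictable non-decreasing sequence $b_i$, then $\sum_i\mathbb E_iX_i\le2\sum_iX_i+2b_m\iota$.*

*Proof.* On the respective ranges, $e^{-x}\le1-x/2$, $e^x\le1+2x$ and $e^{-x/4}\le1-x/4+x^2/16$. Each inequality yields an exponential supermartingale, and Markov's inequality gives (a)–(c).

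For (d), let $Y_i=(\mathbb E_iX_i-2X_i)/b_i$. By (a) and a union bound, $\sum_{i\ge j}Y_i\le2\iota$ for every $j$. With $b_0=0$,
$$\sum_ib_iY_i=\sum_j(b_j-b_{j-1})\sum_{i\ge j}Y_i\le2b_m\iota.\qquad∎$$

**Lemma 11.** *Let $X_i\in[0,1]$ have average $\bar X$. With probability at least $1-(m+1)e^{-\iota}$, if $\bar X+20\iota/m\le1$, then*
$$\varphi\Big(\bar X+\frac{20\iota}m\Big)\ge\frac1m\sum_i\mathbb E_i\varphi(X_i)+\frac{5\iota}m.$$

*Proof.* Fix $z\in\{0,1/m,\dots,1\}$ and let $Y_i=X_i-z$. Since $\varphi'(z)\le1$,
$$\varphi(X_i)-\varphi(z)=\varphi'(z)Y_i-Y_i^2/4\le\varphi'(z)\big(Y_i-Y_i^2/4\big).$$
By Lemma 10(c) and a union bound, for all these $z$ at once,
$$\frac1m\sum_i\mathbb E_i\varphi(X_i)\le\varphi(z)+\varphi'(z)\Big(\bar X-z+\frac{4\iota}m\Big).$$
Choose the smallest $z\ge\bar X$. The right side is then at most $\varphi(\bar X)+5\iota/m$. Finally, $\varphi'\ge1/2$ gives $\varphi(\bar X+20\iota/m)\ge\varphi(\bar X)+10\iota/m$. ∎

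The last lemma is the standard bound for entropic mirror descent.

**Lemma 12.** *For rates $\eta_e>0$, let*
$$D(q\|q')=\sum_e\eta_e^{-1}\Big(q(e)\log\frac{q(e)}{q'(e)}-q(e)+q'(e)\Big).$$
*Let $\hat q_1>0$ and $\hat\ell_t\ge0$. Let $\hat q_{t+1}$ minimize $D(\cdot\|\tilde q_t)$ over a compact convex set $\Omega_{t+1}\subset\mathbb R^{\mathcal E}_{\ge0}$, where $\tilde q_t(e)=\hat q_t(e)\exp(-\eta_e\hat\ell_t(e))$. Then every $q\in\bigcap_t\Omega_t$ satisfies*
$$\sum_t\langle\hat q_t-q,\hat\ell_t\rangle\le D(q\|\hat q_1)+\frac12\sum_{t,e}\eta_e\,\hat q_t(e)\hat\ell_t(e)^2.$$

*Proof.* The Pythagorean inequality for Bregman projections, together with $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, gives
$$D(q\|\hat q_{t+1})\le D(q\|\tilde q_t)\le D(q\|\hat q_t)+\langle q-\hat q_t,\hat\ell_t\rangle+\frac12\sum_e\eta_e\,\hat q_t(e)\hat\ell_t(e)^2.$$
Summing over $t$ proves the claim. ∎
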